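\documentclass[10pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Zg}{\mathcal{Z}^{\mathrm{grid}}}
\newcommand{\zo}{z^{\mathrm{obs}}}
\newcommand{\Xo}{\bm{X}^{\mathrm{obs}}}
\newcommand{\emin}{\varepsilon_{\mathrm{min}}}
\newcommand{\emax}{\varepsilon_{\mathrm{max}}}
\newcommand{\ps}{p_{\mathrm{selective}}}
\newcommand{\pg}{p_{\mathrm{grid}}}

\title{A Short Proof of the Grid Search Error Bound for\\
Testing Attention Maps in Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Selective inference assigns a valid $p$-value to the image region on which a
Vision Transformer (ViT) concentrates its attention.
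This $p$-value depends on a subset of the real line that has to be located
numerically.
Shiraishi et al.\ (2024) locate it by an adaptive grid search over $[-S,S]$
with minimum width $\emin$, and bound the resulting error by
$O(\emin+\exp(-S^2/2))$ through a local analysis of the attention scores at
every threshold crossing.
In this study, we replace that analysis with a counting argument: a grid cell
can be mislabeled only if it has length $\emin$ and contains a boundary point
of the set.
The proof uses neither derivatives nor compactness.
It gives the full theorem under weaker assumptions, as an explicit inequality
valid for all grid parameters.
An example shows that the coefficient of $\emin$ cannot be lowered in general.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The attention map of a Vision Transformer (ViT) is often read as an indication
of which pixels matter for a prediction.
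A classical test of the highlighted pixels is invalid, because the same image
is used both to choose them and to test them.
Selective inference (SI) removes this bias by conditioning on the
choice~\citep{fithian2014optimal,lee2016exact}.
With Gaussian noise, the resulting $p$-value is a tail probability of a normal
distribution truncated to a set $\cZ\subset\R$, and the computational task is
to find $\cZ$.

Numerical approaches to this task appear in \citet{lee2015thesis} and
\citet{liu2018more}.
For piecewise linear networks, $\cZ$ can be traced
exactly~\citep{duy2022quantifying,miwa2023valid}, and
\citet{shiraishi2023bounded} bound the $p$-value from both sides when only part
of the line has been traced.
Self-attention is not piecewise linear, so \citet{shiraishi2024vit} introduced
a grid search whose widths are set by local Lipschitz constants.
Their main result (their Theorem~2) is that the computed $p$-value has error
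$O(\emin+\exp(-S^2/2))$, where $\emin$ is the minimum grid width and $[-S,S]$
is the search interval.
The testing framework was later extended to time
series~\citep{shiraishi2026transformers}.\footnote{Theorem numbers and all
comparisons below refer to arXiv:2401.08169, which contains the only proof of
the bound known to us. We have not examined the proofs in the proceedings
version or in the journal extension.}

Most of the work in the proof of \citet{shiraishi2024vit} goes into bounding
the total length of the cells whose width has been raised to $\emin$.
These cells are confined to small neighborhoods of the threshold crossings, by
a first-order expansion at each crossing and a compactness argument elsewhere.
For this reason, the attention scores are assumed to cross the threshold with
non-zero derivative.

In this study, we show that this total length is not needed.
A cell that contains no boundary point of $\cZ$ is labeled correctly, however
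its width was chosen.
It is therefore enough to charge one cell of length $\emin$ to each boundary
point.
The other two ingredients are known, and we prove both in a few lines.
One is that a function value divided by a Lipschitz constant does not exceed
the distance to a zero.
This is the idea of Lemma~1 in \citet{shiraishi2024vit} and, earlier, of sphere
tracing in computer graphics~\citep{hart1996sphere,galin2020segment}.
The other is the folklore estimate for the change in a conditional probability
when the conditioning event is perturbed.

We make two contributions.
The first is a short, self-contained proof of the error bound, in a
non-asymptotic form that requires no differentiability (\S\ref{sec:bound}).
The second is a pair of examples, which show why the counting argument needs
fewer assumptions and that its coefficient of $\emin$ is optimal
(\S\ref{sec:examples}).

\section{Selective Test for ViT's Attentions}
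\label{sec:test}
In this section, we recall the test of \citet{shiraishi2024vit}, mostly in
their notation.

\paragraph{Notations.}
An image is a random vector $\bm{X}\sim\mathcal{N}(\bm{\mu},\Sigma)$ in $\R^n$
with known $\Sigma$, and $\Xo$ is its observed value.
A trained ViT gives each pixel $i\in[n]$ a score
$\mathcal{A}_i(\bm{X})\in[0,1]$.
For a threshold $\tau$, the observed attention region is
$\mathcal{M}=\{i\in[n]\mid\mathcal{A}_i(\Xo)>\tau\}$.
We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution
function, and put $\cI(B)=\int_B\phi(z)\,dz$.
The symbols $\partial$ and $\triangle$ denote boundary and symmetric
difference.

\paragraph{Statistical Inference.}
The null hypothesis is $\mathrm{H}_0\colon\bm{\eta}^\top\bm{\mu}=0$, where
$\bm{\eta}=\bm{1}_{\mathcal{M}}/|\mathcal{M}|
-\bm{1}_{\mathcal{M}^c}/|\mathcal{M}^c|$
contrasts the attention region with the rest of the image.
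Put
\[
\zo=\frac{\bm{\eta}^\top\Xo}{\sqrt{\bm{\eta}^\top\Sigma\bm{\eta}}},\qquad
\bm{b}=\frac{\Sigma\bm{\eta}}{\sqrt{\bm{\eta}^\top\Sigma\bm{\eta}}},\qquad
\bm{a}=\Xo-\bm{b}\zo .
\]
Conditioning on the nuisance component $\bm{a}$ confines the image to the line
$\bm{a}+\bm{b}z$, $z\in\R$.
Along this line, define
\[
f_i(z)=
\begin{cases}
\tau-\mathcal{A}_i(\bm{a}+\bm{b}z) & (i\in\mathcal{M}),\\
\mathcal{A}_i(\bm{a}+\bm{b}z)-\tau & (i\notin\mathcal{M}).
\end{cases}
\]
The only consequence of this construction that we use is
\begin{equation}
\label{eq:observed}
f_i(\zo)\le 0\quad\text{for all } i\in[n].
\end{equation}

\paragraph{Selective $p$-value.}
As in \citet{shiraishi2024vit}, the event that $\mathcal{M}$ is selected is
described by strict inequalities, through the truncated region
\[
\cZ=\{z\in\R\mid f_i(z)<0\text{ for all } i\in[n]\}.
\]
With $E=\{z\in\R\mid |z|>|\zo|\}$, the selective $p$-value is
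\[
\ps=\cI(E\cap\cZ)/\cI(\cZ).
\]
This definition presupposes $\cI(\cZ)>0$, which for continuous $f_i$ just means
that $\cZ$ is non-empty.
The conditional uniformity of $\ps$ under $\mathrm{H}_0$ is a standard fact of
SI~\citep{fithian2014optimal,lee2016exact} and plays no role below.

\section{Error Bound for the Computed $p$-values}
\label{sec:bound}
In this section, we describe the grid search of \citet{shiraishi2024vit} and
state the error bound.

\paragraph{Adaptive Grid Width.}
Fix $S>0$ and $0<\emin\le\emax$.
For each $i\in[n]$ and $z\in\R$, let $L_i(z)\in[0,\infty)$ satisfy
\begin{equation}
\label{eq:lipschitz}
|f_i(w)-f_i(z)|\le L_i(z)\,|w-z|\quad\text{whenever } |w-z|<\emax .
\end{equation}
In particular, each $f_i$ is continuous.
The adaptive width and its capped version are
\[
d(z)=
\begin{dcases}
\min_{i\in[n]}\frac{|f_i(z)|}{L_i(z)} & (z\in\cZ),\\
\max_{i\in[n],\,f_i(z)\ge0}\frac{|f_i(z)|}{L_i(z)} & (z\notin\cZ),
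\end{dcases}
\qquad
r(z)=\min(\emax,d(z)).
\]
To allow locally constant scores, we read $c/0$ as $\infty$ for $c>0$ and as
$0$ for $c=0$.

\paragraph{Adaptive Grid Search.}
The search starts from $z_0=-S$ and takes the steps
\begin{equation}
\label{eq:step}
z_{j+1}-z_j=\min(\emax,\max(d(z_j),\emin))=\max(r(z_j),\emin)
\end{equation}
until it reaches a point $z_N\ge S$.
Each cell $[z_j,z_{j+1}]$ is labeled by its left endpoint, and the interval
$J=[\zo-r(\zo),\,\zo+r(\zo)]$ is added.
The output is\footnote{If $\zo\in\cZ$, then $J$ has positive length, so
$\cI(\Zg)>0$. The denominator can thus vanish only if an observed score equals
$\tau$ exactly. Should it vanish, give $\pg$ any value in $[0,1]$; the theorem
and its proof apply unchanged.}
\[
\Zg=J\cup\bigcup_{j<N,\ z_j\in\cZ}[z_j,z_{j+1}],
\qquad
\pg=\cI(E\cap\Zg)/\cI(\Zg).
\]

\paragraph{Main Theorem.}
The next theorem bounds the error in terms of two quantities: the Gaussian mass
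of $\cZ$ and the number of its boundary points.

\begin{theorem}
\label{thm:error_bound}
Assume that \eqref{eq:observed} and \eqref{eq:lipschitz} hold, and that $\cZ$
is non-empty and has a finite number $K$ of boundary points.
Then, for all $S>0$ and $0<\emin\le\emax$,
\begin{equation}
\label{eq:main}
|\ps-\pg|\le
\frac{1}{\cI(\cZ)}
\left(\frac{K}{\sqrt{2\pi}}\,\emin+\exp(-S^2/2)\right).
\end{equation}
In particular, $|\ps-\pg|=O(\emin+\exp(-S^2/2))$ as $\emin\to0$ and
$S\to\infty$.
\end{theorem}

Theorem~\ref{thm:error_bound} contains Theorem~2 of \citet{shiraishi2024vit}.
There, each $f_i$ is differentiable and Lipschitz continuous, has finitely many
zeros, and has non-zero derivative at each of them, and $L_i(z)$ is the
Lipschitz constant of $f_i$ within distance $\emax$ of $z$.
This choice of $L_i(z)$ satisfies~\eqref{eq:lipschitz}, and $K$ is finite
because every boundary point of $\cZ$ is a zero of some $f_i$.

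We prove Theorem~\ref{thm:error_bound} in Appendix~\ref{app:theorem}.
The proof rests on the following property of the grid width.

\begin{lemma}
\label{lem:distance}
Under~\eqref{eq:lipschitz}, we have $r(z)\le|z-q|$ for all $z\in\R$ and
$q\in\partial\cZ$.
\end{lemma}

We prove Lemma~\ref{lem:distance} in Appendix~\ref{app:lemma}.
Together with~\eqref{eq:step}, it says that the search can pass a boundary
point only by a step of length $\emin$.
The label is evaluated afresh at the end of that step, so each boundary point
spoils an interval of length at most $\emin$.

\section{Examples}
\label{sec:examples}
Theorem~\ref{thm:error_bound} applies to any functions $f_i$ that meet its
assumptions, whether or not they come from a ViT.
We illustrate it with two examples in which $n=1$, $\cZ=(0,\infty)$, $K=1$ and
$\cI(\cZ)=1/2$.
Neither is used in the proofs.

\paragraph{A Degenerate Zero.}
Let $f_1(z)=-z^3$, $\zo=2$, $\emax=1$ and $L_1(z)=3(|z|+1)^2$, and take $S\ge1$
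and $\emin\le1/3$.
Since $d(z)\le|z|^3/3$, the width is raised to $\emin$ at every grid point with
$|z_j|<(3\emin)^{1/3}$.
By Lemma~\ref{lem:distance}, the first non-negative grid point is less than
$\emin$.
The cells with raised width therefore cover $[\emin,(3\emin)^{1/3}]$, and their
total length is not $O(\emin)$.
Nevertheless, only one cell is mislabeled, and \eqref{eq:main} holds.

\paragraph{Optimality of the Coefficient.}
Let $f_1(z)=-z$ and $L_1(z)=1$, so that $d(z)=|z|$.
For $t>0$ and an integer $m\ge3$, take $\emax=t$, $\zo=2t$ and $S=mt$.
The grid begins $-mt,\ldots,-t,0,\emin$, and $J=[t,3t]$.
Since $0\notin\cZ$, we obtain $\Zg=[\emin,z_N]$.
Hence $\ps=2\Phi(-2t)$ and
\[
\lim_{m\to\infty}(\pg-\ps)
=\frac{\Phi(-2t)}{\Phi(-\emin)}-2\Phi(-2t)
=\ps\cdot\frac{2\emin}{\sqrt{2\pi}}+O(\emin^2).
\]
The right-hand side of~\eqref{eq:main} tends to $2\emin/\sqrt{2\pi}$ as
$m\to\infty$, and $\ps\to1$ as $t\to0$.
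Thus the constant $1/\sqrt{2\pi}$ in~\eqref{eq:main} cannot be replaced by a
smaller one.

\paragraph{Discussion.}
The first example shows that the two proofs estimate different sets.
The cells with raised width can be numerous when a crossing is flat, whereas
the number of mislabeled cells is controlled by $K$ alone.
Accordingly, the constant of \citet{shiraishi2024vit} involves the global
Lipschitz constants, the smallest slope at a zero and the length of $J$, while
the constant in~\eqref{eq:main} involves none of these.
Their compactness step also requires $\emin$ to lie below a threshold that may
depend on $S$, whereas \eqref{eq:main} lets the two parameters vary
independently.
Both results need valid Lipschitz bounds, and neither covers heuristic
estimates of $L_i(z)$ that violate~\eqref{eq:lipschitz}.

\section{Conclusion}
\label{sec:conclusion}
In this study, we gave a short proof of the error bound for the adaptive grid
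search used to test ViT's attentions.
Charging each mislabeled cell to a boundary point of the truncated region
removes the local analysis of the attention scores, together with the
assumptions on their derivatives.
The argument applies equally to other selection events that are described along
a line by finitely many Lipschitz inequalities and have finitely many boundary
points.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:error_bound}}
\label{app:theorem}
Let $D=\cZ\,\triangle\,\Zg$.
Recall that an interval meeting both $\cZ$ and its complement contains a point
of $\partial\cZ$.

First, the interior of $J$ does not meet $D$.
Indeed, if it is non-empty, then $d(\zo)>0$, which by~\eqref{eq:observed}
forces $\zo\in\cZ$.
By Lemma~\ref{lem:distance}, the interior of $J$ contains no point of
$\partial\cZ$, so it lies in $\cZ$ as well as in $\Zg$.

Next, take $z\in D\cap(-S,S)$ that is neither a grid point nor an endpoint of
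$J$, and let $z_j<z<z_{j+1}$.
Since $z\notin J$, we have $z\in\Zg$ if and only if $z_j\in\cZ$.
Thus exactly one of $z_j$ and $z$ lies in $\cZ$, and there is a point
$q\in\partial\cZ\cap[z_j,z]$.
By Lemma~\ref{lem:distance} and~\eqref{eq:step},
\[
r(z_j)\le q-z_j<z_{j+1}-z_j=\max(r(z_j),\emin).
\]
Hence $z_{j+1}-z_j=\emin$, and so $z\in[q,q+\emin]$.
Apart from finitely many points, $D$ is therefore covered by $K$ intervals of
length $\emin$ and the two tails $|z|\ge S$.
Since $\phi\le1/\sqrt{2\pi}$, and $\phi(S+u)\le\exp(-S^2/2)\phi(u)$ for
$u\ge0$, we obtain
\begin{equation}
\label{eq:mass}
\cI(D)\le\frac{K}{\sqrt{2\pi}}\,\emin+\exp(-S^2/2).
\end{equation}

Finally, let $h=\mathbf{1}_E-\pg$.
Then $|h|\le1$, and $\int_{\Zg}h\phi=0$ by the definition of $\pg$.
Therefore
\[
\cI(\cZ)\,|\ps-\pg|
=\left|\int_{\cZ}h\phi\right|
=\left|\int_{\cZ}h\phi-\int_{\Zg}h\phi\right|
\le\cI(D),
\]
and \eqref{eq:main} follows from~\eqref{eq:mass}.
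The asymptotic statement holds because $K$ and $\cI(\cZ)$ depend on neither
$\emin$ nor $S$.
\qed

\subsection{Proof of Lemma~\ref{lem:distance}}
\label{app:lemma}
Since $r(z)\le\emax$, we may assume $|z-q|<\emax$.
By continuity, $\max_i f_i(q)=0$.
If $z\in\cZ$, choose $i$ with $f_i(q)=0$.
If $z\notin\cZ$, choose $i$ attaining the maximum that defines $d(z)$, so that
$f_i(z)\ge0\ge f_i(q)$.
In both cases, $d(z)\le|f_i(z)|/L_i(z)$ and
\[
|f_i(z)|\le|f_i(z)-f_i(q)|\le L_i(z)\,|z-q|.
\]
Hence $r(z)\le d(z)\le|z-q|$.
(If $L_i(z)=0$, the display gives $f_i(z)=0$, so the quotient is $0$.)
\qed

\end{document}
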